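# One Dimension Short: Sharp Limits on the Downstream Generalization of Product Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Product embeddings trained by skip-gram negative sampling (SGNS) come with two guarantees. They compress the product relatedness matrix optimally in Kullback–Leibler (KL) divergence, and their downstream error is small when they are aligned with that matrix. We determine how much downstream accuracy the first guarantee implies. Suppose that all products are equally popular, the relatedness matrix has rank $r$ and entries bounded by $B\le1$, and the embedding has dimension $r-s$. For every $B>0$, a single missing dimension can reduce the alignment of every global optimum from $r$ to at most $2+o(1)$, even under an arbitrarily large spectral gap. We then bypass alignment and prove that the worst-case normalized risk for Lipschitz losses is of order $\min\{\sqrt r,\sqrt s+Bs\}$, with matching upper and lower bounds. Linear dimension reduction achieves $\sqrt s$. We recover this better rate from SGNS by clipping its scores and factorizing them again.

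## 1 Introduction

An e-commerce platform typically trains its product embeddings once and reuses them in many tasks. The training objective sees only co-occurrence data. It is therefore important to know what an optimal embedding guarantees for tasks that are specified later.

Xu, Ruan, Korpeoglu, Kumar and Achan [1] approach this question in two steps. Their Claim 1 characterizes the SGNS optimum as the KL-optimal compression of a product relatedness matrix $R$. Their Theorem 1 bounds the downstream error of any embedding through its *alignment* with $R$. Their experiments favor SGNS over linear dimension reduction of the same matrix. The link between the two steps is left open: how well aligned is the SGNS optimum?

One would expect a good answer when the embedding dimension is nearly the rank of $R$. For the truncated singular value decomposition (SVD), each missing dimension costs exactly one unit of alignment. Our first result shows that, for SGNS, one missing dimension can cost all but two units. The cause is the linear growth of the logistic loss. The optimum saves a dimension by giving a few products enormous scores, and those products take over the column space of the embedding.

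Our second result finds the correct guarantee for Lipschitz losses. With $s$ missing dimensions, SGNS pays a term linear in $s$ in addition to the $\sqrt s$ paid by the SVD. Consequently, removing about $\sqrt r/B$ of the $r$ dimensions can leave every optimal embedding within a constant factor of the zero predictor.

These results have two practical implications. A low alignment score need not signal poor performance under a Lipschitz loss. Also, the worst-case penalty of SGNS can be removed after training, without returning to the data. Our contributions are as follows.

- We construct bounded relatedness matrices on which one missing dimension destroys the alignment of every global optimum (Theorem 1).
- We prove a generalization bound for SGNS with no assumption on alignment or singular values, and a matching lower bound (Theorems 2 and 3).
- We show that clipping restores the guarantee of linear dimension reduction (Theorem 4).

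## 2 Background and Related Work

Throughout, $c,C>0$ denote constants that depend only on the number $k\ge1$ of negative samples. Unmarked vector norms are Euclidean, and $\|\cdot\|_1$ sums the absolute values of all entries.

| Notation | Meaning |
|---|---|
| $m$, $P_{ij}$ | Number of products, and the co-occurrence probability of the ordered pair $(i,j)$ |
| $R$, $r$, $\sigma_1\ge\sigma_2\ge\cdots$ | Relatedness matrix, its rank and its singular values |
| $U\in\mathbb R^{m\times r}$ | Left singular vectors of $R$ |
| $Z,\tilde Z\in\mathbb R^{m\times d}$ | The two embedding matrices |
| $s=r-d$ | Number of missing dimensions |
| $\Pi_Z$ | Orthogonal projection onto the column space $\operatorname{col}(Z)$ |

*Table 1: Notations.*

We assume that both marginals of $P$ are uniform, so none of our examples relies on skewed popularity. The relatedness measure is then $R_{ij}=\log(m^2P_{ij})$. A square matrix arises in this way exactly when every row and column of $(e^{R_{ij}})$ has average one. Let $\mathcal R(r,B)$ be the class of such matrices, of any size, with rank $r$ and $|R_{ij}|\le B$. We always take $0<B\le1$. As in [1], co-occurrence may be asymmetric.

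An embedding $Z$ is *optimal* if, with some $\tilde Z$, the score matrix $X=Z\tilde Z^\top$ globally minimizes the SGNS loss
$$
\sum_{i,j}\Big[P_{ij}\log(1+e^{-X_{ij}})+\frac{k}{m^2}\log(1+e^{X_{ij}})\Big].
$$
Without a rank constraint, the minimizer is $M=R-\kappa\mathbf 1\mathbf 1^\top$, where $\kappa=\log k$ [2]. Write $E=X-M$. The excess loss, multiplied by $m^2$, is $\Psi=\sum_{i,j}\psi_{R_{ij}}(E_{ij})$, where
$$
\psi_\rho(t)=\lambda_\rho(\rho+t)-\lambda_\rho(\rho),\qquad
\lambda_\rho(x)=e^\rho\log(1+ke^{-x})+k\log(1+e^x/k).
$$

We use the downstream model of [1], which also appears in the earlier work of May et al. [3]. The clean labels are $U\theta$ with $\theta\sim N(0,I_r)$, and the predictor is linear in the embedding. Define the *alignment* and the *normalized risk* by
$$
S(Z)=\|\Pi_ZU\|_F^2,\qquad
\mathcal A(Z)=\frac1{\sqrt m}\,\mathbb E_\theta\min_w\|Zw-U\theta\|_1 .
$$
Consider a loss that is $\Lambda$-Lipschitz in both arguments and minimized by predicting the label. Let the training labels carry Gaussian noise of standard deviation $\nu$. Passing from clean to noisy labels and back, as in [1, 3], bounds the average loss $\mathcal L$ on clean labels:
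$$
\mathbb E[\mathcal L(Z)-\mathcal L(R)]\le\frac{\Lambda\,\mathcal A(Z)}{\sqrt m}+2\Lambda\nu. \tag{1}
$$
Equality holds for the absolute loss without noise. Theorem 1 of [1], for isotropic $\theta$, combines (1) with
$$
\mathcal A(Z)\le\sqrt{r-S(Z)}. \tag{2}
$$
The zero predictor gives $\mathcal A\le\sqrt r$, and the truncated SVD gives $\mathcal A\le\sqrt s$.

The rank-constrained SGNS problem is known to be a KL approximation [4] and a weighted logistic PCA [5], but these descriptions do not locate its solution. Karkada et al. [6] show that a quartic approximation of the loss, suitably reweighted, learns a top eigenspace. Freyaldenhoven [7] proves geometric guarantees when the SGNS target is fitted exactly, and notes that their use in lower dimension depends on the quality of the fit. We treat the exact loss with a binding rank constraint.

Arvanitakis, Chatziafratis and Luo [8] prove that triplet accuracy can collapse for all embeddings below a small constant fraction of the true dimension. In our examples a vanishing fraction of the dimensions can be missing, and good embeddings exist. The objective selects a bad one.

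The literature on matrix approximation offers two precedents. Entrywise $\ell_1$ approximation can differ greatly from the SVD [9], and lowering the rank can drive unweighted or unobserved entries to infinity [10, 11]. We build on the latter mechanism. Here every entry is observed and bounded, and one missing dimension corrupts arbitrarily many others.

## 3 The Alignment of Optimal Product Embeddings

The loss of a single entry is quadratic near its target and linear far from it. Let $H(t)=\min\{t^2,|t|\}$ and $t_\pm=\max\{\pm t,0\}$.

**Lemma 1.** *Let $|\rho|\le1$ and $R\in\mathcal R(r,B)$.*

1. *The function $\psi_\rho$ is strictly convex, and $cH(t)\le\psi_\rho(t)\le Ct^2$.*
2. *We have $e^\rho t_-+kt_+-C\le\psi_\rho(t)\le e^\rho t_-+kt_+$.*
3. *Optimal embeddings exist. At any optimum, identical rows or columns of $R$ give identical rows or columns of $X$. If $\operatorname{rank}M\ge d$, then $\operatorname{rank}X=d$ and $\operatorname{col}(X)=\operatorname{col}(Z)$.*
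4. *If $1\le d<r$, every optimum satisfies $\sum_{i,j}H(E_{ij})\le Cs\sigma_d^2$.*

All proofs are in the appendix. To see why the linear tails matter, compare
$$
\begin{pmatrix}1&1/L\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1/L\\L&1\end{pmatrix}.
$$
Changing one entry lowers the rank. Least squares charges $L^2$ for this change, whereas SGNS charges $O(L)$. We arrange for $d-1$ special products to need such a change, all on account of the same missing dimension. The slope $e^\rho$ depends on the entry, so each special product can be made to prefer a different column.

**Theorem 1.** *Fix $d\ge2$, $k\ge1$ and $B\in(0,1]$. There is a sequence of matrices $R\in\mathcal R(d+1,B)$, with $m\to\infty$, $\sigma_1=O(\sigma_d)$ and $\sigma_{d+1}=o(\sigma_d)$, for which the following hold.*

1. *Every optimal embedding of dimension $d+1$ has $S(Z)=d+1$.*
2. *Every optimal embedding of dimension $d$ has $S(Z)\le2+o(1)$, although $\Psi=o(\|R\|_F^2)$.*
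3. *If $k\ge2$, every optimal embedding of dimension $d$ also satisfies $\|\Pi_Z\bar R\|_F=o(\|\bar R\|_F)$, where $\bar R$ is $R$ with its columns centered.*

Since $\mathbb E\min_w\|Zw-U\theta\|^2=r-S(Z)$, least-squares regression on this embedding explains at most a fraction $(2+o(1))/(d+1)$ of the label variance. The SVD explains $d/(d+1)$. Part 3 shows that the lost directions carry almost all the variation in $R$, even though the compression is nearly lossless in KL divergence.

## 4 The Sharp Generalization Bound of Product Embeddings

On the data of Theorem 1, the bound (2) is about $\sqrt r$ and so is essentially trivial. A Lipschitz loss, however, charges outlying predictions only linearly, as SGNS itself does. This allows a direct bound.

**Theorem 2.** *Let $R\in\mathcal R(r,B)$ and $1\le d<r$. Every optimal embedding satisfies*
$$
\mathcal A(Z)\le C\min\{\sqrt r,\ \sqrt s+Bs\}.
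$$

For $s=1$ this is a constant, whatever the rank, catalog size or condition number. The term $\sqrt s$ accounts for the missing directions and the small residuals. The term $Bs$ accounts for the large residuals, and our main lower bound shows that it is necessary.

**Theorem 3.** *For all $k\ge1$, $B\in(0,1]$ and $2\le d<r$, there is an $R\in\mathcal R(r,B)$ on which every optimal embedding satisfies*
$$
\mathcal A(Z)\ge c\min\{\sqrt r,\ \sqrt s+Bs\}.
$$

The construction turns SGNS into a sparse coding problem. We place $T$ nearly orthogonal vectors in the $s$ missing dimensions, with $T$ up to order $B^2s^2$, and assign each vector to a type of product. Discarding $s$ directions costs order $B^2s$, while giving each type its own large score costs only order $B\sqrt T$. We prove that every solution this cheap uses large scores in order $T$ independent directions. No linear predictor can then fit the ordinary products without making large errors on the special ones.

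Together with (1), the two theorems determine the worst-case approximation term for Lipschitz losses. SGNS matches the SVD rate while $s\lesssim B^{-2}$. Beyond that point its risk grows linearly in $s$, until it reaches the trivial order $\sqrt r$.

## 5 Restoring the Alignment by Clipping

The large scores damage the linear structure of the embedding, but the information in $R$ survives. Given an optimal pair, let $\hat R$ be $Z\tilde Z^\top+\kappa\mathbf 1\mathbf 1^\top$ with each entry clipped to $[-1,1]$. Let $\hat Z$ consist of its top $d$ left singular vectors. Clipping plays a role similar to the entrywise constraint in one-bit matrix completion [12], but is applied after training.

**Theorem 4.** *For $R\in\mathcal R(r,B)$ and $1\le d<r$, we have $S(\hat Z)\ge r-Cs$, and hence $\mathcal A(\hat Z)\le C\sqrt s$. The same bounds hold for the linear dimension reduction of [1], which minimizes $\sum_{i,j}(P_{ij}+k/m^2)(R_{ij}-z_i^\top\tilde z_j)^2$.*

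For fixed $B$ and $s\asymp\sqrt r$, both alternatives beat every SGNS optimum by a factor of order at least $r^{1/4}$ on the data of Theorem 3.

## 6 Conclusion

KL optimality does not imply alignment, even one dimension away from an exact fit. For Lipschitz losses it implies exactly the rate $\min\{\sqrt r,\sqrt s+Bs\}$, which clipping improves to $\sqrt s$.

These are worst-case results for the unregularized population objective. The examples use asymmetric co-occurrence, and those of Theorem 3 have very large catalogs and widely spread singular values. The sharp rates for symmetric data and for catalogs of polynomial size remain open.

## References

[1] D. Xu, C. Ruan, E. Korpeoglu, S. Kumar, K. Achan. Theoretical understandings of product embedding for e-commerce machine learning. WSDM, 2021.

[2] O. Levy, Y. Goldberg. Neural word embedding as implicit matrix factorization. NeurIPS, 2014.

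[3] A. May, J. Zhang, T. Dao, C. Ré. On the downstream performance of compressed word embeddings. NeurIPS, 2019.

[4] O. Melamud, I. Dagan, J. Goldberger. PMI matrix approximations with applications to neural language modeling. arXiv:1609.01235.

[5] A. Landgraf, J. Bellay. word2vec skip-gram with negative sampling is a weighted logistic PCA. arXiv:1705.09755.

[6] D. Karkada, J. Simon, Y. Bahri, M. DeWeese. Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. NeurIPS, 2025.

[7] S. Freyaldenhoven. When can we work in embedding space? What text embeddings preserve. arXiv:2608.31059.

[8] D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. ICML, 2026.

[9] Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC, 2017.

[10] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.

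[11] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.

[12] M. Davenport, Y. Plan, E. van den Berg, M. Wootters. 1-bit matrix completion. Information and Inference, 2014.

[13] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA, 1967.

[14] B. Maurey. Some deviation inequalities. Geom. Funct. Anal., 1991.

[15] A. Giannopoulos. On some vector balancing problems. Studia Math., 1997.

[16] T. Rothvoss. Constructive discrepancy minimization for convex sets. FOCS, 2014.

## A Proofs

### A.1 Proof for Lemma 1

Differentiation gives
$$
\lambda_\rho'(x)=\frac{k(e^x-e^\rho)}{k+e^x}\in(-e^\rho,k),\qquad
\lambda_\rho''(x)=\frac{(k+e^\rho)ke^x}{(k+e^x)^2}.
$$
The second derivative is positive, at most $C$ everywhere, and at least $c$ on $[-2,2]$. Since $\lambda'_\rho(\rho)=0$, part 1 follows by convexity. The range of $\lambda_\rho'$ gives the upper bound in part 2. The lower bound follows from $\lambda_\rho(x)\ge\max\{e^\rho(\kappa-x),k(x-\kappa)\}$.

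The loss is coercive in $X$ and the matrices of rank at most $d$ form a closed set, so an optimum exists. Each row of an optimal $X$ minimizes its own strictly convex loss over the row space of $X$. Identical rows therefore have identical fits, and the same holds for columns. If $\operatorname{rank}X<d\le\operatorname{rank}M$, correcting one wrong entry lowers the loss and keeps the rank at most $d$. This proves part 3.

For part 4, let $R_{d-1}$ be the rank-$(d-1)$ truncated SVD of $R$. The feasible matrix $R_{d-1}-\kappa\mathbf 1\mathbf 1^\top$ has $\Psi\le C\sum_{l\ge d}\sigma_l^2\le2Cs\sigma_d^2$. Now apply part 1. ∎

### A.2 Proof for Theorem 1

Asymptotic constants in this proof may depend on $d,k,B$. For an integer $t\to\infty$, set
$$
T=d-1,\qquad L=t^6,\qquad n=t^8,\qquad N=t^{11},\qquad m=dN.
$$

**The data.** Split the products into departments $G_0,\dots,G_T$ of size $N$. For $1\le i\le T$, product $i$ lies in $G_i$ and is called *special*. All other products are *ordinary*. Define $\gamma\in(0,B]$ by $e^{-B}+Te^\gamma=d$, and put $b=B+\gamma$. Let $f$ equal $0$ on $G_0$, $1$ on the special products, and $1/L$ elsewhere. Set
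$$
h_j=\gamma\mathbf 1-b\mathbf 1_{G_j}\quad(0\le j\le T),\qquad g=Bf-c_g\mathbf 1,
$$
where
$$
c_g=\log\Big(\frac1m\sum_ie^{Bf_i}\Big)=\frac{BT}{dL}+O(1/N).
$$
Let $K=1$ if $k\ge2$, and $K=T$ if $k=1$. The columns of $R$ are $K$ copies of $h_0$, one copy of each of $h_1,\dots,h_T$, $n$ copies of $g$, and $m'=m-K-T-n$ copies of the vector $a$ defined entrywise by
$$
m'(e^a-1)=-(K-1)(e^{h_0}-1)-n(e^g-1).
$$
Since $\sum_je^{h_j}=d\mathbf 1$, every row and column of $(e^{R_{ij}})$ has average one. We have $a=O(n/m)$ on special products and $a=O(n/(mL))$ on ordinary products. Thus $|R_{ij}|\le B$ for large $t$.

Strict convexity of the exponential gives $T\gamma<B$. Hence, for $z\ge0$, the $d\times d$ matrix $(\gamma-z)\mathbf 1\mathbf 1^\top-bI$ is invertible: its eigenvalues are $-b$ and $T\gamma-B-dz$. The $h$-columns of both $R$ and $M$ therefore span $V_0=\operatorname{span}\{\mathbf 1_{G_j}\}$. The vector $a$ is constant on the three level sets of $f$, so it lies in $\operatorname{span}\{\mathbf 1,\mathbf 1_{G_0},f\}$. It follows that
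$$
\operatorname{col}(R)=\operatorname{col}(M)=V_0\oplus\operatorname{span}\{f\}.
$$
This gives rank $d+1$ and proves part 1.

The $h$-columns of $R$ have $d$ singular values of order $\sqrt N$. The remaining columns have squared Frobenius norm $O(n)=o(N)$. This proves the claims about the spectrum.

**A cheap solution.** Let $M^{(l)}$ be the common row of $M$ for the ordinary products of $G_l$. Consider $x=\sum_l\alpha_lM^{(l)}$ with $\|\alpha\|=O(L)$, and write $\bar\alpha=\sum_l\alpha_l$. Its entries, indexed by column type, are
$$
\begin{aligned}
x(h_j)&=(\gamma-\kappa)\bar\alpha-b\alpha_j,\\
x(g)&=\tfrac BL(\bar\alpha/d-\alpha_0)-\kappa\bar\alpha+O(L/N),\\
x(a)&=-\kappa\bar\alpha+O(n/m).
\end{aligned}\tag{3}
$$
In particular,
$$
Tx(h_0)-\sum_{j\ge1}x(h_j)=b(\bar\alpha-d\alpha_0). \tag{4}
$$
Fit all ordinary rows exactly, and fit special row $i$ by such a combination, chosen as follows.

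- If $k\ge2$, take $\alpha_i=L$, $\alpha_0=1-L$, and all other coefficients zero.
- If $k=1$, choose $\alpha$ so that $x(h_i)=-dbL$ and $x(h_j)=0$ for $j\ne i$.

The resulting matrix has rank $d$. By (3) and (4), the errors in the $g$-columns are $O(L/N)$ and those in the $a$-columns are $O(n/m)$. Together they cost $O(nL^2/N^2+n^2/m)=o(L)$. Lemma 1(2) now shows that every optimum satisfies
$$
\Psi\le(Tv+o(1))\,bL,\qquad
v=\begin{cases}k+e^{-B},&k\ge2,\\ de^{-B},&k=1.\end{cases}\tag{5}
$$
In particular, $\Psi=o(N)=o(\|R\|_F^2)$.

**The form of every optimum.** Take any sequence of optima. By Lemma 1(3), $E$ is constant on each block of identical rows and identical columns. By (5), its value on a block with $q\gg L$ entries is $O(\sqrt{L/q})$. Since $Nn\gg L^3$, the errors have the following sizes.

| | $h$-columns | $g$- and $a$-columns |
|---|---|---|
| Ordinary rows | $o(1)$ | $o(1/L)$ |
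| Special rows | $O(L)$ | $o(1)$ |

The $d\times d$ matrix of scores for ordinary row types and $h$-types converges to the invertible matrix $(\gamma-\kappa)\mathbf 1\mathbf 1^\top-bI$. Hence special row $i$ of $X$ is a combination of the ordinary rows of $X$, with coefficients $\alpha=O(L)$. This row differs from $x=\sum_l\alpha_lM^{(l)}$ by $o(L)$ in the $h$-columns and by $o(1)$ elsewhere. Thus
$$
x(g)=B-\kappa+o(1),\qquad x(a)=-\kappa+o(1).
$$
By (3), $\bar\alpha/d-\alpha_0=L+o(L)$. If $k\ge2$, then also $\bar\alpha=1+o(1)$.

Pass to any subsequence on which all the bounded ratios $E_i(h_j)/(bL)$ converge, and call the limits $\varepsilon_{ij}$. Equations (3) and (4) give
$$
T\varepsilon_{i0}-\sum_{j\ge1}\varepsilon_{ij}=d,
\qquad\text{and, if }k\ge2,\qquad \sum_{j\ge0}\varepsilon_{ij}=0 .
$$
In row $i$, both slopes in Lemma 1(2) are at least $e^{-B}$ in column $h_i$. They are at least $1$ in every other $h$-column.

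If $k\ge2$, then $\varepsilon_{i0}=1$ and $\sum_{j\ge1}\varepsilon_{ij}=-1$. The limiting cost of row $i$, divided by $bL$, is at least
$$
k+e^{-B}|\varepsilon_{ii}|+\sum_{j\ne0,i}|\varepsilon_{ij}|\ \ge\ v.
$$
If $k=1$, there are $T$ copies of $h_0$, so this cost is at least
$$
T|\varepsilon_{i0}|+e^{-B}|\varepsilon_{ii}|+\sum_{j\ne0,i}|\varepsilon_{ij}|\ \ge\ v.
$$
By (5), equality holds in every row. Since $e^{-B}<1$, we get $\varepsilon_{ij}=0$ for $j\ne0,i$. We also get $\varepsilon_{ii}=-1$ if $k\ge2$, and $\varepsilon_{ii}=-d$ if $k=1$. The subsequence was arbitrary, so these limits hold along the whole sequence.

**The alignment.** For $j\ge1$, the ordinary entries in column $h_j$ of $X$ have total norm $O(\sqrt N)=o(L)$. After normalization, this column is therefore within $o(1)$ of $-e_j$, where $e_j$ is the coordinate vector of special product $j$. Hence, in Frobenius norm,
$$
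\Pi_Z=\sum_{j=1}^Te_je_j^\top+uu^\top+o(1)
$$
for some unit vector $u$. Each $e_j$ has squared projection $1/N$ on $V_0$, and $V_0$ has codimension one in $\operatorname{col}(R)$. The first term thus contributes at most $1+T/N$ to $S(Z)$, and the second contributes at most $1$. This proves part 2.

If $k\ge2$, an $a$-column of $X$ equals $-\kappa+o(1)$ entrywise, so we may take $u=\mathbf 1/\sqrt m$. Then $u^\top\bar R=0$. The special rows of $\bar R$ have norm $O(\sqrt n)$, while $\|\bar R\|_F$ has order $\sqrt N$. This proves part 3. ∎

### A.3 Proof for Theorem 2

The bound $\sqrt r$ follows from $w=0$. For the other bound, let $U_d\Sigma_dV_d^\top$ be the truncated SVD of $R$, and set
$$
K=V_d\Sigma_d^{-1}=R^\top U_d\Sigma_d^{-2}.
$$
Then $RK=U_d$ and $\|K\|_{\rm op}=1/\sigma_d$. The columns of $R$ have norm at most $B\sqrt m$, so the rows of $K$ have norm at most $B\sqrt m/\sigma_d^2$.

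Let $\vartheta$ be the orthogonal projection of $(\theta_1,\dots,\theta_d)$ onto the kernel of $\mathbf 1^\top K$. The prediction $XK\vartheta$ lies in $\operatorname{col}(Z)$ and equals $U_d\vartheta+EK\vartheta$. We have discarded at most $s+1$ orthogonal components of $\theta$, so
$$
\mathbb E\|U\theta-U_d\vartheta\|_1\le\sqrt{m(s+1)}.
$$
Write $E=E'+E''$, where $E'$ keeps the entries of magnitude at most one. Lemma 1(4) gives $\|E'\|_F^2+\|E''\|_1\le Cs\sigma_d^2$. With $E_i$ denoting row $i$,
$$
\mathbb E\|EK\vartheta\|_1\le\sum_i\|E_iK\|
\le\frac{\sqrt m\,\|E'\|_F}{\sigma_d}+\frac{B\sqrt m\,\|E''\|_1}{\sigma_d^2}
\le C\sqrt m\,(\sqrt s+Bs).
$$
Adding the two estimates proves the theorem. ∎

### A.4 Auxiliary Lemmas for Theorem 3

The first lemma reduces the construction to a subspace-fitting problem. Let $(\Omega,\mu)$ be a finite probability space with positive rational weights. Let $F$ be a space of functions on $\Omega$ containing the constants. Let $h_1,\dots,h_T$ satisfy $|h_j|\le B$ and $\mathbb E_\mu e^{h_j}=1$. Put $V=F+\operatorname{span}\{h_j\}$, and fix $d_0$ with $\dim F\le d_0<\dim V$.

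A *fit* consists of a space $W\supseteq F$ of dimension at most $d_0$ and functions $f_1,\dots,f_T\in W$. Its *cost* is $\sum_j\mathbb E_\mu\psi_{h_j}(f_j-h_j)$. Let $y$ be a standard Gaussian vector in $V$ for the $L^2(\mu)$ inner product, and let $\operatorname{dist}_1$ denote $L^1$ distance.

**Lemma 2.** *Suppose that a fit of cost at most $\tau$ exists, and that every such fit has $\mathbb E\operatorname{dist}_1(y,W)\ge\alpha>0$. Then, for every $d>d_0$, there is an $R\in\mathcal R(\dim V+d-d_0,B)$ on which every optimal $d$-dimensional embedding has $\mathcal A(Z)\ge\alpha/2$.*

*Proof.* Put $p=d-d_0$ and $\beta=B/2$. The row types are $(\omega,\xi)\in\Omega\times\{\pm1\}^p$, with the product of $\mu$ and the uniform measure. Choose functions $g_1,\dots,g_q$ which, together with the constants, span $F+\operatorname{span}\{\xi_2,\dots,\xi_p\}$. By scaling and shifting, assume that $|g_l|\le B$ and $\mathbb Ee^{g_l}=1$.

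Assign a fraction $\varepsilon$ of the columns to each $g_l$, and a fraction $\eta$ to each $h_j$. Divide the remaining columns equally between
$$
u_\pm=\pm\,\xi_1\operatorname{arccosh}(b\cosh\beta)-\log\cosh\beta,
\qquad
b=\frac{1-\varepsilon\sum_le^{g_l}-\eta\sum_je^{h_j}}{1-q\varepsilon-T\eta}.
$$
Fix a small rational $\varepsilon>0$, and let $\eta\to0$ through positive rationals. Then $b$ is close to one, so $b\cosh\beta>1$ and $|u_\pm|\le B$, also at $\eta=0$.

The function $b$ has mean one and does not depend on $\xi_1$. Moreover, $(e^{u_+}+e^{u_-})/2=b$. Hence all row and column averages of the exponentials equal one. All weights are rational, so replicating the types gives a square relatedness matrix $R$.

Let $o_\eta=u_+-u_-$, which is nonzero and odd in $\xi_1$. Both $u_++u_-$ and $u_++u_--2\kappa$ are nonzero constants. In both $R$ and $M$, the $g$- and $u$-columns therefore span
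$$
F_\eta=F\oplus\operatorname{span}\{o_\eta,\xi_2,\dots,\xi_p\}.
$$
Both matrices have rank $\dim V+p$.

Given a fit of cost at most $\tau$, use the scores $f_j-\kappa$ in the $h_j$-columns and fit all other columns exactly. This matrix has rank at most $d$, so every optimum has $\Psi/m^2\le\eta\tau$. Its errors on the $g$- and $u$-columns tend to zero. Its $h$-columns have cost at most $\tau$ and so stay bounded.

Suppose that every small $\eta$ admits an optimum $Z_\eta$ with $\mathcal A(Z_\eta)<\alpha/2$. By Lemma 1(3), $\operatorname{col}(Z_\eta)$ is a $d$-dimensional space of functions on the fixed set of row types. Along a subsequence, these spaces converge to a space $W'\supseteq F_0$. The fitted $h$-columns, with $\kappa$ added, converge to functions $f_j'\in W'$ of cost at most $\tau$.

Average over $\xi$ to obtain $W$ and $f_j$. Averaging fixes $F$ and annihilates $o_0,\xi_2,\dots,\xi_p$, so $\dim W\le d_0$. By convexity, $(W,f_j)$ is a fit of cost at most $\tau$.

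Finally, $\sqrt m\,U\theta$ is distributed as $y$ plus an independent centered vector. Jensen's inequality, and the fact that averaging contracts $L^1$, give
$$
\mathcal A(Z_\eta)\ge\mathbb E\operatorname{dist}_1(y,\operatorname{col}Z_\eta)\longrightarrow
\mathbb E\operatorname{dist}_1(y,W')\ge\mathbb E\operatorname{dist}_1(y,W)\ge\alpha.
$$
This is a contradiction. ∎

The next lemma supplies bounded test vectors. Using Gaussian measure and nearest points for this purpose is an idea from discrepancy theory [15, 16].

**Lemma 3.** *Let $\Gamma$ be a matrix with $q$ columns, and let $\mathcal K=\{\phi\in\mathbb R^q:\|\Gamma\phi\|_\infty\le\lambda\}$ with $\lambda>0$.*

1. *For $g\sim N(0,I_q)$, we have $\mathbb E\exp(\operatorname{dist}(g,\mathcal K)^2/4)\le\exp(2\|\Gamma\|_F^2/\lambda^2)$.*
2. *If $O\in\mathbb R^{T\times q}$ has orthonormal columns and $x$ is uniform on $\{\pm1\}^T$, then $\mathbb E\operatorname{dist}(O^\top x,\mathcal K)^2\le2\pi^2\|\Gamma\|_F^2/\lambda^2$.*

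*Proof.* We use two published inequalities. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [13]. Every Borel set $\mathcal K$ satisfies $\mathbb E\exp(\operatorname{dist}(g,\mathcal K)^2/4)\le1/\mathbb P(g\in\mathcal K)$ [14].

For part 1, it therefore suffices to check that $\mathbb P(|g_1|\le u)\ge e^{-2/u^2}$. For $u\ge\sqrt2$, this follows from Chebyshev's inequality. For $u\le\sqrt2$, concavity gives $\mathbb P(|g_1|\le u)\ge u/(2\sqrt2)\ge e^{-2/u^2}$.

Part 1 and Jensen's inequality give $\mathbb E\operatorname{dist}(g,\mathcal K)^2\le8\|\Gamma\|_F^2/\lambda^2$. By rescaling,
$$
\mathbb E\operatorname{dist}(\sqrt{\pi/2}\,g,\mathcal K)^2\le2\pi^2\|\Gamma\|_F^2/\lambda^2.
$$
Write $x=\operatorname{sign}(g')$ with $g'\sim N(0,I_T)$. Then $O^\top x=\mathbb E[\sqrt{\pi/2}\,O^\top g'\mid x]$. Part 2 follows because $\operatorname{dist}(\cdot,\mathcal K)^2$ is convex. ∎

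The last lemma says that a random dictionary can represent itself cheaply only through large diagonal coefficients, even after an adversarial perturbation.

**Lemma 4.** *For every $C_1\ge1$ there are $\delta_0>0$ and $s_0$ with the following property. If $s_0\le s\le T\le s^2$, there is a matrix $Y\in\mathbb R^{T\times s}$ of rank $s$, with $\|Y\|_{\rm op}\le3\sqrt T$, such that whenever $Q\in\mathbb R^{T\times T}$ and $D\in\mathbb R^{T\times s}$ satisfy*
$$
\|Q\|_1\le C_1T,\qquad\|D-Y\|_F^2\le\delta_0sT,\qquad\|QD-Y\|_F^2\le\delta_0sT,
$$
*at least $T/2$ diagonal entries of $Q$ are at least $1/2$.*

*Proof.* Put $\eta=1/(250C_1)$. Let $Y$ have independent standard Gaussian entries and rows $y_i$. Standard Gaussian tail bounds show that, with probability tending to one as $s\to\infty$, the rank and norm conditions hold and
$$
3s/4\le\|y_i\|^2\le4s,\qquad|\langle y_i,y_j\rangle|\le\eta s\quad(i\ne j).
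$$

Let $\mathcal N$ be the set of matrices $\Gamma\in(\eta\mathbb Z)^{T\times s}$ with $\|\Gamma\|_F^2\le\delta_0sT$. For any $a\ge1$,
$$
|\mathcal N|\le e^{a\delta_0sT/\eta^2}\Big(\sum_{z\in\mathbb Z}e^{-az^2}\Big)^{sT}
\le\exp\big(sT(a\delta_0/\eta^2+3e^{-a})\big).
$$
For $\Gamma\in\mathcal N$, let $\mathcal K_\Gamma=\{\phi:\|\Gamma\phi\|_\infty\le\eta s\}$. Lemma 3(1), independence and $T\le s^2$ give
$$
\mathbb P\Big(\sum_i\operatorname{dist}(y_i,\mathcal K_\Gamma)^2\ge\frac{\eta^2sT}{10}\Big)
\le\exp\Big(-\frac{\eta^2sT}{40}+\frac{2\delta_0sT}{\eta^2}\Big).
$$
Choose $a\ge2$ with $3e^{-a}\le\eta^2/200$, and set $\delta_0=\eta^4/(200a)$. The union of these events has probability at most $e^{-\eta^2sT/100}$. Fix $Y$ outside this union and satisfying the earlier conditions.

Given $Q$ and $D$, let $v_j$ be the rows of $D-Y$. Round their entries toward zero to obtain $\Gamma\in\mathcal N$. This moves each row by at most $\eta\sqrt s$. Let $\phi_i$ be the point of $\mathcal K_\Gamma$ nearest to $y_i$. Each of the following conditions fails for at most $T/10$ indices:
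$$
\|\phi_i-y_i\|\le\eta\sqrt s,\qquad\sum_j|Q_{ij}|\le10C_1,\qquad\|(QD-Y)_i\|\le\eta\sqrt s.
$$
Take an index satisfying all three. Since $0\in\mathcal K_\Gamma$, we have $\|\phi_i\|\le\|y_i\|\le2\sqrt s$. Consequently,
$$
\langle\phi_i,y_i\rangle\ge s/2,\qquad
|\langle\phi_i,y_j\rangle|\le3\eta s\ \ (j\ne i),\qquad
|\langle\phi_i,v_j\rangle|\le3\eta s\ \ (\text{all }j).
$$
Pair $\phi_i$ with the identity
$$
(QD-Y)_i=(Q_{ii}-1)y_i+\sum_{j\ne i}Q_{ij}y_j+\sum_jQ_{ij}v_j.
$$
This gives $|Q_{ii}-1|\,s/2\le(2+60C_1)\eta s$, and hence $Q_{ii}\ge1/2$. ∎

### A.5 Proof for Theorem 3

Put $\beta=B/2$.

**The bound $c\sqrt s$.** Take $\Omega=\{\pm1\}^s$ with the uniform measure. Let $F$ be the constants, $d_0=1$, and $h_j=\beta x_j-\log\cosh\beta$ for $j\le s$. Every fit has $W=F$. By symmetry,
$$
\mathbb E\operatorname{dist}_1(y,F)=\mathbb E|\langle\theta,x\rangle|=\sqrt{2s/\pi}.
$$
Lemma 2 gives an example in $\mathcal R(r,B)$ with $\mathcal A(Z)\ge c\sqrt s$.

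Let $c_0\le1$ be a small constant, chosen last, and set
$$
T=\min\{d-2,\lfloor c_0B^2s^2\rfloor\}.
$$
If $T<s$, then $r\le3s$ or $Bs\le\sqrt{s/c_0}$, so the bound just proved suffices. Otherwise $s\le T\le c_0B^2s^2$, and either $r\le4T$ or $T\ge c_0B^2s^2/2$. It then suffices to prove a lower bound of $c\sqrt T$.

In this remaining case $B^2s\ge1/c_0$. We may therefore assume that $s$ and $T$ exceed any required constant, and that $\tau:=\beta\sqrt T\ge1$.

**The construction.** Let $\Omega$ be the disjoint union of the cube $\{\pm1\}^T$ and $T$ special points $1,\dots,T$. Each special point has mass $1/(2T^2)$. The remaining mass, which is at least $1/2$, is uniform on the cube. Let $\chi_j$ equal $x_j$ on the cube and zero on the special points. Let $\mathbf 1_j$ indicate special point $j$.

Take $Y$ from Lemma 4, with the constant $C_1$ identified below. Set $L=2T\tau$, $d_0=T+1$, and
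$$
h_j=\beta\chi_j-\log\mathbb E_\mu e^{\beta\chi_j},\qquad
F=\operatorname{span}\{1\}+\Big\{\sum_jv_j(\beta\chi_j-L\mathbf 1_j):v\in\operatorname{col}(Y)\Big\}.
$$
Then $|h_j|\le B$, $\dim F=s+1$ and $\dim V=T+s+1$.

The functions $f_j=h_j-L\mathbf 1_j$, with $W=\operatorname{span}\{1,f_1,\dots,f_T\}$, form a fit. Since $h_j\le0$ on the special points, Lemma 1(2) bounds its cost by $TL/(2T^2)=\tau$.

Now consider *any* fit of cost at most $\tau$. Let $e_j=f_j-h_j$ and $e=(e_1,\dots,e_T)$. Write $e=e'+e''$, where $e'$ keeps the coordinates of magnitude at most one. Lemma 1(1) gives
$$
\mathbb E_\mu\|e'\|^2+\mathbb E_\mu\|e''\|_1\le C\tau,
\qquad\text{and hence}\qquad\mathbb E_\mu\|e\|\le C\tau. \tag{6}
$$
The same bounds, up to a factor of two, hold for the uniform average over the cube. Define $Q_{ij}=-e_j(i)/L$. Then
$$
\|Q\|_1\le(T^2+2CT^2\tau)/L\le C_1T,
$$
where $C_1\ge1$ depends only on $k$. In particular, it does not depend on $Y$.

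**Step 1: the fit satisfies $s$ linear relations.** Since $\dim(W/F)\le T-s$, there is an $s$-dimensional space $\mathcal D\subseteq\mathbb R^T$ with $\sum_ju_jf_j\in F$ for all $u\in\mathcal D$. Write the corresponding vector $v\in\operatorname{col}(Y)$ as $u+\Delta u$, where $\Delta:\mathcal D\to\mathbb R^T$ is linear. Evaluating on the cube and on the special points gives, for a linear functional $\zeta$,
$$
\langle u,e(x)\rangle=\beta\langle\Delta u,x\rangle+\zeta(u),\qquad
Qu=u+\Delta u-\frac{\zeta(u)}L\mathbf 1. \tag{7}
$$
Averaging the first identity over the cube and using (6) gives $|\zeta(u)|\le C\tau\|u\|$. Therefore
$$
\|Qu-u\|\le\|\Delta u\|+C\|u\|/\sqrt T. \tag{8}
$$

**Step 2: most relations are close to $\operatorname{col}(Y)$.** Fix a constant $\delta\in(0,1)$, sufficiently small in terms of $\delta_0$. Let $q$ be the number of singular values of $\Delta$ exceeding $\delta$. We show that $q\le\delta s$.

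Assume $q>0$. Rescaling the corresponding right singular vectors gives a matrix $\Gamma\in\mathbb R^{T\times q}$, with columns in $\mathcal D$, such that $\|\Gamma\|_{\rm op}\le1$ and $\Delta\Gamma=\delta O$. Here $O$ has orthonormal columns.

Let $\phi(x)$ be the point of $\{\phi:\|\Gamma\phi\|_\infty\le9\}$ nearest to $O^\top x$. It is odd in $x$, so it has mean zero, and $\mathbb E\|\phi(x)\|^2\le q$. Lemma 3(2) gives $\mathbb E\|\phi(x)-O^\top x\|^2\le q/4$. By Cauchy–Schwarz, $\mathbb E\langle\phi(x),O^\top x\rangle\ge q/2$.

Substitute $u=\Gamma\phi(x)$ into the first identity of (7) and average. Using (6),
$$
\frac{\beta\delta q}2\le\mathbb E\langle\Gamma\phi(x),e'(x)+e''(x)\rangle\le C\sqrt{q\tau}+C\tau.
$$
Thus $q\le C\tau/(\beta\delta)^2\le C\sqrt{c_0}\,s/\delta^2$. This is at most $\delta s$ when $c_0$ is small.

**Step 3: the large errors occupy many directions.** By Step 2, there is a subspace of $\mathcal D$, of dimension at least $(1-\delta)s$, on which $\|\Delta u\|\le\delta\|u\|$. Let $\Pi$ project onto it, and put $D=\Pi Y$.

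Every unit vector of this subspace is within $\delta$ of $\operatorname{col}(Y)$. Hence $\|\Pi\Pi_Y\|_F^2\ge(1-\delta)(1-\delta^2)s$, and so $\|(I-\Pi)\Pi_Y\|_F^2\le2\delta s$. Together with (8), this yields
$$
\|D-Y\|_F^2\le18\delta sT,\qquad\|QD-D\|_F\le3(\delta+C/\sqrt T)\sqrt{sT}.
$$
For small $\delta$ and large $T$, Lemma 4 applies. At least $T/2$ indices satisfy $Q_{jj}\ge1/2$.

Keep each of these indices independently with probability $\varrho=1/(16C_1)$. Then delete every kept $j$ for which the sum of $|Q_{ij}|$ over kept $i\ne j$ exceeds $1/4$. The expected number remaining is at least
$$
\varrho T/2-4\varrho^2C_1T=T/(64C_1).
$$
We obtain a set $J$ on which $Q$ is diagonally dominant by columns, so that
$$
|J|\ge\frac{T}{64C_1},\qquad\|Q_{JJ}u\|_1\ge\frac14\|u\|_1\quad\text{for all }u\in\mathbb R^J. \tag{9}
$$

**Step 4: $W$ is too small to approximate the labels.** Let $\theta,\theta'$ be independent standard Gaussian vectors in $\mathbb R^T$. Define
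$$
\alpha_W=\mathbb E\operatorname{dist}_1\Big(\sum_j\theta_j\chi_j,\,W\Big),\qquad
G=\sum_j\theta_j\chi_j+\frac1\beta\sum_j\theta'_je_j.
$$
Since $\beta\chi_j+e_j\in W$, we have $\mathbb E\operatorname{dist}_1(G,W)\le2\alpha_W$. By (6), $\mathbb E\|G\|_{L^1(\mu)}\le\sqrt T+C\tau/\beta\le C\sqrt T$.

Suppose that $\alpha_W\le\varepsilon\sqrt T/8$ for some $\varepsilon\in(0,1)$. By Markov's inequality, with probability at least $1/2$, the function $G$ is within $\varepsilon\sqrt T$ of the ball of radius $C\sqrt T$ in $W$. The volume bound gives this ball an $\varepsilon\sqrt T$-net of size at most $(C/\varepsilon)^{T+1}$. Thus that many $L^1(\mu)$-balls of radius $2\varepsilon\sqrt T$ capture $G$ with probability at least $1/2$.

We next bound the probability of any one such ball. On the special points, $G=-(L/\beta)Q\theta'$, and $L/(2T^2\beta)=1/\sqrt T$. Membership in the ball therefore confines $Q\theta'$ to a set of $\ell_1$-diameter $4\varepsilon T$. By (9), once the coordinates outside $J$ are fixed, $\theta'_J$ is confined to a set of $\ell_1$-diameter $16\varepsilon T$.

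Given $\theta'$, apply Khintchine's inequality $\mathbb E_x|\langle u,x\rangle|\ge\|u\|/\sqrt3$ on the cube. It confines $\theta$ to a set of Euclidean diameter $C\varepsilon\sqrt T$, and hence of $\ell_1$-diameter $C\varepsilon T$.

An $\ell_1$-ball of radius $a$ in $\mathbb R^n$ has volume $(2a)^n/n!$, and the standard Gaussian density is at most one. Since $|J|\ge cT$, each of our $L^1(\mu)$-balls has probability at most $(C\varepsilon)^{|J|+T}$. Consequently,
$$
\frac12\le(C/\varepsilon)^{T+1}(C\varepsilon)^{T+|J|}\le C^{4T}\varepsilon^{|J|-1}.
$$
For large $T$ we have $|J|-1\ge T/(128C_1)$, so this inequality fails for a sufficiently small constant $\varepsilon$. Therefore $\alpha_W\ge c\sqrt T$.

The functions $\chi_j$ lie in $V$, are orthogonal, and have the same $L^2(\mu)$ norm, which is at most one. Thus $y$ is a multiple, at least one, of $\sum_j\theta_j\chi_j$ plus an independent centered vector. Jensen's inequality gives
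$$
\mathbb E\operatorname{dist}_1(y,W)\ge\alpha_W\ge c\sqrt T
$$
for every fit of cost at most $\tau$. Since $d\ge T+2>d_0$, Lemma 2 produces a relatedness matrix of rank $\dim V+d-d_0=r$ on which every optimal embedding has $\mathcal A(Z)\ge c\sqrt T$. ∎

### A.6 Proof for Theorem 4

Clipping gives $|\hat R_{ij}-R_{ij}|^2\le\min\{E_{ij}^2,4\}\le2H(E_{ij})$. By Lemma 1(4), $\|\hat R-R\|_F^2\le Cs\sigma_d^2$. Let $R_d$ be the rank-$d$ truncated SVD of $R$. The optimality of the truncated SVD of $\hat R$ gives
$$
\|(I-\Pi_{\hat Z})R\|_F\le\|\hat R-R_d\|_F+\|\hat R-R\|_F
\le2\|\hat R-R\|_F+\sqrt s\,\sigma_d\le C\sqrt s\,\sigma_d.
$$
Writing $u_l$ for the columns of $U$, we obtain
$$
r-S(\hat Z)=\sum_{l\le r}\|(I-\Pi_{\hat Z})u_l\|^2
\le s+\frac{\|(I-\Pi_{\hat Z})R\|_F^2}{\sigma_d^2}\le Cs. \tag{10}
$$
Inequality (2) then bounds the risk.

For linear dimension reduction, the weights $(e^{R_{ij}}+k)/m^2$ differ by a factor of at most $3$. Comparison with $R_d$ shows that every minimizer satisfies
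$$
\|(I-\Pi_Z)R\|_F^2\le\|R-Z\tilde Z^\top\|_F^2\le3s\sigma_d^2.
$$
The argument in (10) applies again. ∎
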